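# ON THE SIZE OF DETERMINISTIC COVARIANCE SENSING MATRICES WITH STRIP CONSTANT AT LEAST ONE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The covariance sensing scheme of Kaplan, Pohl and Lee requires a StRIP-able $m\times N$ matrix with constant $\eta>1$. We ask how large $N$ can be, and prove a gap theorem: either the matrix comes from a planar difference set, so that $N=m^2-m+1$, or $N\le (m^2+1)/2$. For real StRIP-able matrices with $\eta\ge 1$ we prove $N\le\sqrt6\,m^{7/4}$. If $m$ is a power of $4$, the maximum in this real class is exactly $m^{3/2}$, although $\pm1$ matrices of the same coherence without group structure can have $m^2/2$ columns.

***Index Terms*—** Covariance sensing, statistical RIP, harmonic frames, difference sets, root lattices, linear codes

## 1. INTRODUCTION

Suppose that a zero-mean random vector $\boldsymbol x\in\mathbb C^N$ with covariance matrix $\mathbf X$ is observed only through $\boldsymbol y=\mathbf A\boldsymbol x\in\mathbb C^m$. The available second-order information is

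$$\mathbf Y=\mathbf A\mathbf X\mathbf A^*,\qquad\text{that is,}\qquad \mathrm{vec}(\mathbf Y)=(\overline{\mathbf A}\otimes\mathbf A)\,\mathrm{vec}(\mathbf X). \tag{1}$$

Kaplan, Pohl and Lee [1] choose $\mathbf A$ among the *StRIP-able* matrices of Calderbank, Howard and Jafarpour [2]. Such a matrix consists of $m$ rows of the character table of an abelian group, and its StRIP constant $\eta$ is related to its coherence by $\mu(\mathbf A)=m^{-\eta/2}$. It is shown in [1] that the Kronecker product in (1) halves $\eta$. Since the theory of [2] needs a constant above $1/2$, the scheme needs

$$\eta>1,\qquad\text{that is,}\qquad \mu(\mathbf A)<1/\sqrt m. \tag{2}$$

All examples in [1] come from difference sets, and so are equiangular tight frames [3, 4]. But (2) is only an inequality. How strongly can a StRIP-able matrix satisfying (2) compress, and is a difference set needed for strong compression? Two kinds of earlier results bear on this question.

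The first kind uses only the coherence. Adjoining the standard basis to the columns and applying Levenshtein's bound [5] shows that $\mu(\mathbf A)\le1/\sqrt m$ implies $N\le m^2$, and $N\le m^2/2$ for real matrices. Without group structure, the real bound is attained by Kerdock codes when $m$ is a power of $4$ [6]. Arguments of this kind therefore cannot lower the exponent $2$. Nor can they produce a gap, because deleting columns does not increase the coherence.

The second kind starts from an exact combinatorial structure. Planar and relative difference sets give frames of coherence at most $1/\sqrt m$ with $m^2-m+1\le N\le m^2$ [7, 8]. Nontrivial difference sets giving real matrices have $m=(N\pm\sqrt N)/2$ [9]. Nyberg's bound [10] gives $N\le m^{3/2}$ when the rows are indexed by the graph of a binary perfect nonlinear function.

Our results assume only the group structure and the inequality on $\eta$. After the preparations of Sec. 2, we show in Sec. 3 that $\eta>1$ and $N>(m^2+1)/2$ force a planar difference set. A similar classification holds for $\eta\ge1$ when $m\ge9$ and $N>m(m+1)/2$. Sec. 4 treats real matrices with $\eta\ge1$. There the exponent $2$ drops to $7/4$ for all $m$, and to the optimal value $3/2$ for powers of $4$. We have not found these statements in the literature. Sec. 5 gives non-equiangular examples and states what remains open.

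## 2. NOTATIONS AND STRIP-ABLE MATRICES

**General notations** Let $G$ be an additive abelian group of order $N$, with trivial character $1$. For $h:G\to\mathbb C$ we put $\widehat h(\chi)=\sum_g h(g)\chi(g)$. The indicator of $\mathcal K\subset G$ is $\mathbf 1_{\mathcal K}$, and $\chi(\mathcal K)=\sum_{a\in\mathcal K}\chi(a)$. The coherence of a matrix with unit columns is the largest modulus of an inner product of two different columns. Throughout, $m\ge2$.

**StRIP-able matrices** The following notion is from [2].

**Definition 1:** *Let $\mathbf\Phi\in\mathbb C^{m\times N}$ have entries of modulus one. The matrix $\mathbf A=m^{-1/2}\mathbf\Phi$ is $\eta$-StRIP-able, for $\eta>0$, if*

(St1) *the rows of $\mathbf\Phi$ are pairwise orthogonal and each sums to zero;*

(St2) *its columns are the $N$ elements of a group under entrywise multiplication;*

(St3) *every column other than the all-ones column has a sum of modulus at most $m^{1-\eta/2}$.*

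*From now on, $\eta$ denotes the largest such constant.*

By (St2), every row is a character of the group of columns. By (St1), these characters are distinct and nontrivial. Taking $G$ to be the dual of the group of columns, we obtain

$$\mathbf A=\mathbf A_{\mathcal K}=m^{-1/2}\,[\chi(a)]_{a\in\mathcal K,\ \chi\in\widehat G},\qquad \max_{\chi\ne1}|\chi(\mathcal K)|^2=m^{2-\eta},$$

for a set $\mathcal K\subset G\setminus\{0\}$ of size $m<N$. Translating $\mathcal K$ does not change $|\chi(\mathcal K)|$, so the condition $0\notin\mathcal K$ may be ignored. The matrix is real exactly when $G\cong\mathbb F_2^n$.

**Differences** Let $r(g)$ count the pairs $(a,b)\in\mathcal K^2$ with $a\ne b$ and $a-b=g$. Thus $r(0)=0$ and $r(-g)=r(g)$. The mean of $r$ on $G\setminus\{0\}$ is

$$\rho=\frac{m(m-1)}{N-1}.$$

The set $\mathcal K$ is a *difference set* if $r$ is constant on $G\setminus\{0\}$, and it is *planar* if this constant is $1$. For $\chi\neq1$ put

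$$\beta_\chi=m-|\chi(\mathcal K)|^2=-\widehat r(\chi).$$

Then $\eta\ge1$ means that all $\beta_\chi\ge0$, and $\eta>1$ means that all $\beta_\chi>0$. Since $r(0)=0$, we also have

$$\beta_\chi\le m,\qquad \sum_{\chi\ne1}\beta_\chi=m(m-1). \tag{3}$$

A standard second-moment computation gives the first restrictions.

**Proposition 1:** *Assume $\eta\ge1$, and let $\theta$ be the fractional part of $\rho$. Then $N\le m^2$ and*

$$\theta(1-\theta)\le\frac{\rho(m-\rho)}{N}\le\frac{m^3}{N^2}. \tag{4}$$

*If $\eta>1$, then $r(g)\ge1$ for all $g\ne0$, and so $N\le m^2-m+1$.*

*Proof:* The transform of $r-\rho\mathbf 1_{G\setminus\{0\}}$ is $0$ at $\chi=1$ and $\rho-\beta_\chi$ elsewhere. Parseval's identity, (3) and $\beta_\chi^2\le m\beta_\chi$ give

$$\sum_{g\ne0}(r(g)-\rho)^2=\frac1N\sum_{\chi\ne1}(\beta_\chi-\rho)^2\le\frac{N-1}{N}\,\rho(m-\rho).$$

An integer-valued variable with mean $\rho$ has variance at least $\theta(1-\theta)$. Together with $\rho\le m^2/N$, this proves (4).

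If $\rho\ge1$, then $N\le m^2-m+1$. If $\rho<1$, then $\theta=\rho$, and (4) becomes $N\le m+(N-1)\rho=m^2$.

Finally, Fourier inversion and (3) give $r(g)=N^{-1}\sum_{\chi\ne1}\beta_\chi(1-\operatorname{Re}\chi(g))$. This is positive for $g\ne0$ when $\eta>1$. ∎

## 3. THE GAP THEOREM

For large $N$, the function $2-r$ turns out to describe the inner products of a set of roots. The use of root systems to exploit an eigenvalue bound is due to Cameron, Goethals, Seidel and Shult [11]. We need the following classical facts.

**Theorem 1 (see [12, Ch. 4]):** *Suppose finitely many vectors of squared length $2$ span $\mathbb R^R$, have integer inner products, and cannot be split into two nonempty mutually orthogonal sets. If $R\ge9$, the lattice they generate is isometric to*

$$A_R=\{z\in\mathbb Z^{R+1}:\textstyle\sum_i z_i=0\}\quad\text{or}\quad D_R=\{z\in\mathbb Z^R:\sum_i z_i\text{ even}\}.$$

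*The automorphism group of $A_R$ consists of the coordinate permutations and their negatives. That of $D_R$ consists of all signed coordinate permutations.*

**Theorem 2:** *Let $\mathbf A_{\mathcal K}\in\mathbb C^{m\times N}$ be StRIP-able.*

*(a) If $\eta>1$ and $N>(m^2+1)/2$, then $\mathcal K$ is a planar difference set and $N=m^2-m+1$.*

*(b) If $\eta\ge1$, $m\ge9$ and $N>m(m+1)/2$, then there are a subgroup $H\subset G$ and a character $\psi:H\to\{\pm1\}$ such that*

$$r=1-\psi\mathbf 1_H. \tag{5}$$

*In particular, $m^2-m\le N\le m^2$.*

*Proof:* Put $f=2-r$ and $d=2N-m(m-1)$. Then

$$f(0)=2,\qquad \widehat f(1)=d,\qquad \widehat f(\chi)=\beta_\chi\in[0,m]\quad(\chi\ne1).$$

The hypothesis on $N$ says $d>m+1$ in (a) and $d>2m$ in (b).

*Step 1: Small cases of (a).* Suppose $N\le8$. Then $m\le3$, and Proposition 1 leaves $(m,N)=(2,3),(3,6),(3,7)$. In the first and last cases, $r\ge1$ on $G\setminus\{0\}$ forces $r=1$ there, as claimed.

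If $(m,N)=(3,6)$, then $G=\mathbb Z_6$. The symmetric function $r$ has sum $6$, so $r(3)=2$ and its other values on $G\setminus\{0\}$ are $1$. Hence $\beta_\chi=1-\chi(3)$. This vanishes for a character of order $3$, contradicting $\eta>1$.

In (a) we may therefore assume $N\ge9$, and hence $m\ge3$.

*Step 2: A root lattice.* The real symmetric matrix $[f(g-h)]_{g,h\in G}$ has the nonnegative eigenvalues $\widehat f(\chi)$. So it is the Gram matrix of vectors $v_g$ spanning $\mathbb R^R$, where $R$ is the number of characters with $\widehat f(\chi)\ne0$. In (a), $R=N$. In (b), at least $m-1$ of the $\beta_\chi$ are nonzero by (3), so $R\ge m$. In both cases $R\ge9$.

The support of $f$ generates $G$. Otherwise some $\chi\ne1$ would be trivial on it, giving $\widehat f(\chi)=d>m$. Hence the $v_g$ cannot be split into mutually orthogonal sets, and by Theorem 1 we may assume that they generate $A_R$ or $D_R$.

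The map $v_h\mapsto v_{g+h}$ preserves inner products, so it extends to an automorphism $T_g$ of this lattice. By Theorem 1, $g\mapsto T_g$ is an action of $G$ by signed coordinate permutations. Write $v_0=e+e'$, where $e,e'$ are orthogonal signed coordinate vectors. Then

$$f(g)=\langle T_g(e+e'),\,e+e'\rangle. \tag{6}$$

Let $H=\{g:T_ge=\pm e\}$, and define the character $\psi$ of $H$ by $T_ge=\psi(g)e$. The function $\phi(g)=\langle T_ge,e\rangle$ equals $\psi\mathbf 1_H$. Its transform is $|H|$ on the $N/|H|$ characters extending $\psi$, and zero elsewhere. Define $H',\psi',\phi'$ in the same way from $e'$.

*Step 3: The orbit of $e$ contains neither $e'$ nor $-e'$.* Suppose $e'=\sigma T_\gamma e$ with $\sigma=\pm1$. Since $G$ is abelian, (6) gives

$$f(g)=2\phi(g)+\sigma\phi(g+\gamma)+\sigma\phi(g-\gamma),\qquad \widehat f(\chi)=\widehat\phi(\chi)\,\bigl(2+2\sigma\operatorname{Re}\chi(\gamma)\bigr).$$

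As $d>0$, the character $\psi$ is trivial, $\sigma=1$, and $d=4|H|$.

In (a), $\widehat f$ has no zeros. Thus $|H|=1$ and $d=4\le m+1$, a contradiction.

In (b), $G/H$ is generated by $\gamma$, because the support of $f$ generates $G$. Its order $c$ is at least $R\ge9$, because $\widehat f$ is supported on the $c$ characters trivial on $H$. The one with $\chi(\gamma)=\mathrm e^{2\pi\mathrm i/c}$ gives $m\ge\widehat f(\chi)\ge2|H|$. Hence $d\le2m$, again a contradiction.

*Step 4: One of $\phi,\phi'$ is identically $1$.* By Step 3 the cross terms in (6) vanish, so $f=\phi+\phi'$. Suppose that neither summand is identically $1$. Then $\psi$ extends to a nontrivial character $\chi$ of $G$, and $|H|=\widehat\phi(\chi)\le\widehat f(\chi)\le m$. Likewise $|H'|\le m$. Therefore

$$d\le|H|+|H'|\le2m,$$

which contradicts the hypothesis of (b).

In (a), the supports of $\widehat\phi$ and $\widehat{\phi'}$ cover $\widehat G$, so $1/|H|+1/|H'|\ge1$. Either one of the subgroups is trivial or both have order $2$. Thus $d\le\max\{m+1,4\}=m+1$, which is also a contradiction.

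*Step 5: Conclusion.* After exchanging $e$ and $e'$ if necessary, $\phi'=1$. This is (5). Summing over $G$ gives $N=m^2-m+|H|$ if $\psi$ is trivial, and $N=m^2-m$ otherwise. With Proposition 1, this proves (b).

In (a), $\beta_\chi=\widehat\phi(\chi)$ is nonzero for all $N-1$ nontrivial characters. Hence $|H|=1$, and $\mathcal K$ is planar. ∎

*Remark 1:* For trivial $\psi$, (5) says that $\mathcal K$ is a relative difference set in which every element outside $H$ occurs once as a difference. So (b) is close to a converse of the constructions in [7, 8].

*Example 1:* The set $\{1,2,3\}\subset\mathbb Z_5$ has $|\chi(\mathcal K)|^2=(3\pm\sqrt5)/2<3$ for $\chi\ne1$. For $\{1,2,3,5,8\}\subset\mathbb Z_{12}$, we have $r(4)=r(8)=1$ and $r=2$ at all other nonzero elements, so $|\chi(\mathcal K)|^2\in\{1,4\}$. Both sets have $\eta>1$ and $N=\lfloor(m^2+1)/2\rfloor$, and neither is a difference set. Thus the threshold in (a) is exact for $m=3$ and $m=5$.

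Planar difference sets have $\beta_\chi=1$ and hence $\eta>1$, but in cyclic groups they are rare. Peluse [13] proved that the number of $q\le M$ for which $\mathbb Z_{q^2+q+1}$ contains one is $(1+o(1))M/\ln M$. For the partial DFT matrices used in [1], Theorem 2(a) therefore has the following consequence.

**Corollary 3:** *The number of $m\le M$ for which some $m\times N$ partial DFT matrix has $\eta>1$ and $N>(m^2+1)/2$ is $(1+o(1))M/\ln M$.*

Theorem 2 also limits what can be learned from (1). A positive definite covariance matrix has $N$ unknown variances. One might hope that slightly more than $N$ entries of $\mathbf Y$ suffice to locate a few correlations as well. With $\eta>1$, almost twice as many are necessary.

**Corollary 4:** *Let $\mathbf A$ be StRIP-able with $\eta>1$ and $m^2<2N-1$. Let $\mathbf D$ be diagonal and positive definite, and let $\mathbf S$ be Hermitian with zero diagonal. For $\tau\in\widehat G$, define the shifted matrix $\mathbf S^\tau$ by $\mathbf S^\tau_{\chi,\chi'}=\mathbf S_{\tau\chi,\tau\chi'}$. For all sufficiently small $t>0$, there is a positive definite matrix with off-diagonal part $t\mathbf S^\tau$ that gives the same $\mathbf Y$ as $\mathbf D+t\mathbf S$.*

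*Proof:* The $a$-th diagonal entry of $\mathbf{ASA}^*$ is $m^{-1}\sum_{\chi,\chi'}\mathbf S_{\chi,\chi'}\chi(a)\overline{\chi'(a)}$, which the shift does not change. So $\mathbf M=\mathbf A(\mathbf S-\mathbf S^\tau)\mathbf A^*$ is Hermitian with zero diagonal.

By Theorem 2(a), $\mathcal K$ is planar. Hence $\mathbf M_{a,b}=h(a-b)$ for a function with $h(-g)=\overline{h(g)}$. Fourier inversion gives real numbers $c_\chi$ with $h=m^{-1}\sum_\chi c_\chi\chi$. Thus $\mathbf M=\mathbf{AD}'\mathbf A^*$ for $\mathbf D'=\operatorname{diag}(c_\chi)$, and $\mathbf D+t\mathbf D'+t\mathbf S^\tau$ is the required matrix. ∎

In particular, such a matrix cannot locate even one weakly correlated pair when the variances are unknown. This applies to the $10\times91$ and $50\times2451$ equiangular matrices tested in [1]. It does not conflict with those experiments, which use randomly supported sparse vectors.

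## 4. REAL STRIP-ABLE MATRICES

In this section $G=\mathbb F_2^n$, and we write

$$w(\xi)=\sum_{x\in\mathcal K}(-1)^{\xi\cdot x},\qquad W=\max_{\xi\ne0}|w(\xi)|.$$

Here $w(0)=m$, and $W\ge1$ because $m<N$. If $\eta\ge1$ and $N$ is much larger than $m^{3/2}$, then (3) forces $|w|=W$ almost everywhere. Two lemmas show that the exceptions cannot be too rare.

The first concerns powers of two. It is the familiar link between divisibility and algebraic degree, as in the theory of divisible codes [14].

**Lemma 1:** *Suppose $Q=2^j$ divides every value of $w$. Then each of the sets $\{\xi:w(\xi)/Q\text{ is even}\}$ and $\{\xi:w(\xi)/Q\text{ is odd}\}$ is empty or has at least $N/Q$ elements.*

*Proof:* Regarding coordinates as integers in $\{0,1\}$, expand

$$w(\xi)=\sum_{x\in\mathcal K}\prod_{i=1}^n(1-2x_i\xi_i)=\sum_I b_I\prod_{i\in I}\xi_i.$$

Each $b_I$ is divisible by $2^{|I|}$. By Möbius inversion it is an integer combination of values of $w$, so it is also divisible by $Q$. Hence $w/Q$ modulo $2$ is a polynomial of degree at most $j$, and so is $1+w/Q$. A nonzero Boolean function of degree at most $j$ is nonzero on at least $2^{n-j}$ points [15, Ch. 13]. ∎

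The second lemma concerns the odd part of $W$. Delsarte [16] showed that the two weights of a binary projective two-weight code differ by a power of two. We need a related statement that tolerates exceptions. The use of integrality on random subspaces is in the spirit of [17].

**Lemma 2:** *Suppose $W=Qu$, where $Q$ is a power of two and $u\ge3$ is odd. Then the set $S=\{0\}\cup\{\xi:|w(\xi)|<W\}$ has more than $N/(16Q^2)$ elements.*

*Proof:* For a real function $h(\xi)=\sum_a c_a(-1)^{a\cdot\xi}$ on a binary vector space, put

$$U(h)=\mathbb E_{x,y,z}\,h(x)h(y)h(z)h(x+y+z)=\sum_a c_a^4\ \ge0.$$

Let $w_0$ agree with $w$ except that $w_0(0)=0$. Its coefficients $\mathbf 1_{\mathcal K}(a)-m/N$ have modulus at most $1$. So Parseval's identity gives $U(w_0)\le\mathbb E\,w_0^2\le W^2$.

Let $2^s=8Q^2$, and choose an affine map $\Lambda:\mathbb F_2^s\to\mathbb F_2^n$ uniformly at random. Three distinct points $x,y,z$ have independent uniform images, and $\Lambda(x+y+z)=\Lambda x+\Lambda y+\Lambda z$. A fraction at most $3\cdot2^{-s}$ of all triples contain a repeated point. Therefore

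$$\mathbb E_\Lambda\,U(w_0\circ\Lambda)\le W^2+\frac{3W^4}{8Q^2}=u^2W^2\Bigl(\frac1{u^2}+\frac38\Bigr)<\frac{u^2W^2}{2}. \tag{7}$$

With probability at least $1-8Q^2|S|/N$, the image of $\Lambda$ avoids $S$. In that event $w_0\circ\Lambda=w\circ\Lambda$ is a sum of signed characters, so its coefficients $c_a$ are integers. All its values are $\pm W$, so $2^sc_a$ is a multiple of $W$. Since $u$ is odd, it divides every $c_a$. Hence

$$U(w_0\circ\Lambda)=\sum_a c_a^4\ge u^2\sum_a c_a^2=u^2W^2.$$

As $U$ is always nonnegative, (7) gives $1-8Q^2|S|/N<1/2$. ∎

**Theorem 5:** *Let $\mathbf A\in\mathbb R^{m\times N}$ be StRIP-able with $\eta\ge1$. Then*

$$N\le\sqrt6\,m^{7/4}. \tag{8}$$

*More precisely, if $N>m^{3/2}$, then $m$ and $\lfloor\sqrt m\rfloor$ are odd multiples of the same power $Q=2^j$, $j\ge0$, and*

$$N\le m^2/Q,\qquad N\le6Q\,m^{3/2}. \tag{9}$$

*Proof:* We use (3) in the following form. Let $0<\delta\le\sqrt m$, and suppose $|w(\xi)|\le\sqrt m-\delta$ for all nonzero $\xi$ in a set $S$. Each such $\xi$ contributes at least $\delta(2\sqrt m-\delta)$ to the sum in (3). This quantity is at most $m$. Allowing for the point $0$, we obtain

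$$|S|\le\frac{m^2}{\delta(2\sqrt m-\delta)}\le\frac{m^{3/2}}{\delta}. \tag{10}$$

Assume $N>m^{3/2}$. Then (10) with $S=\mathbb F_2^n$ and $\delta=1$ excludes $W\le\sqrt m-1$. So $W=\lfloor\sqrt m\rfloor$.

Let $Q$ be the largest power of two dividing all values of $w$, including $w(0)=m$. Let $S$ be the set where $w/Q$ and $W/Q$ have different parity. At its nonzero points $|w|\le W-Q$, so (10) gives $|S|\le m^{3/2}/Q<N/Q$. By Lemma 1, $S$ is empty. By the maximality of $Q$, every value of $w$ is therefore an odd multiple of $Q$. In particular, this holds for $m$, and $W=Qu$ with $u$ odd.

If $Q=1$, the first bound in (9) is part of Proposition 1. If $Q\ge2$, then $m-W^2$ is a nonnegative odd multiple of $Q$, so it is at least $Q$. Now (3) gives $(N-1)Q\le m(m-1)$, and hence $N\le m^2/Q$.

For the second bound, suppose first that $u\ge3$, and take the set $S$ of Lemma 2. At its nonzero points $|w|\le W-2Q$. Since $2Q\le\frac23\sqrt m$, the first inequality in (10) with $\delta=2Q$ gives

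$$\frac{N}{16Q^2}<|S|\le\frac{3m^{3/2}}{8Q},$$

as required.

Suppose now that $u=1$. Then $|w(\xi)|=Q$ for every $\xi\ne0$, and Parseval's identity reads $Nm=m^2+(N-1)Q^2$. So $N$ divides $Q^2(a-1)(a+1)$, where $a=m/Q>1$ is odd. One of $a\pm1$ is twice an odd number, and $N$ is a power of two. Hence $N\le2Q^2(a+1)\le4Qm$, which again gives the second bound.

Multiplying the two bounds in (9) yields (8). For $N\le m^{3/2}$, (8) is immediate. ∎

**Corollary 6:** *Let $\mathbf A\in\mathbb R^{m\times N}$ be StRIP-able with $\eta\ge1$. If $m$ is odd, then $N\le6m^{3/2}$. If $m$ is a power of two or an even square, then $N\le m^{3/2}$. For every $m=4^j$, $j\ge1$, the value $N=m^{3/2}$ is attained.*

*Proof:* For odd $m$ we have $Q=1$ in (9). If $m$ is a power of two or an even square, then $m$ and $\lfloor\sqrt m\rfloor$ are not odd multiples of the same power of two.

For equality, take $q=2^j$ and the standard example $\mathcal K=\{(x,y,xy):x,y\in\mathbb F_q\}\subset\mathbb F_q^3$ [10]. Summing first over $x$ shows that its nontrivial character sums lie in $\{0,\pm q\}$. ∎

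So a real matrix satisfying (2) needs $m^2\ge(N/\sqrt6)^{8/7}$ entries in $\mathbf Y$, while a complex one can have $m^2$ close to $N$.

*Remark 2:* In coding terms, consider a binary linear code of length $m$ with no repeated coordinates, whose nonzero weights all lie within $\sqrt m/2$ of $m/2$. It has at most $\sqrt6\,m^{7/4}$ words, and at most $m^{3/2}$ if $m=4^j$. At these lengths the nonlinear Kerdock codes give $m^2/2$ words whose distances lie in the same range [6]. Corollary 6 also extends Nyberg's bound from graphs of functions to arbitrary sets.

## 5. NON-EQUIANGULAR EXAMPLES

Below the gap, $\eta>1$ does not force a difference set, even when $N/m$ grows like a power of $m$. The first example uses classical material on relative and divisible difference sets [18, 19].

*Example 2:* Let $q$ be a prime power and $q-1=\ell h$ with $h\ge2$. The cyclic group of order $N=(q+1)h$, with its subgroup $H$ of order $h$, contains a $q$-element set $\mathcal L$ for which $r=\ell(1-\mathbf 1_H)$ [18]. Its nontrivial character sums have squared modulus $q$ or $1$, so $\eta=1$.

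For fixed $\ell$, we have $m^2/N\to\ell$ along the primes $q\equiv1\pmod\ell$. Together with Proposition 1, this shows that the finite limits of $m^2/N$, along matrices with $\eta\ge1$ and $m\to\infty$, are exactly the positive integers.

The set $\mathcal L$ misses one coset of $H$ and meets each other coset once. Let $\mathcal K$ be its union with the missing coset, so that $m=q+h$. If $\chi$ is nontrivial on $H$, the added coset contributes zero and $|\chi(\mathcal K)|^2=q$. For the other nontrivial characters, $|\chi(\mathcal K)|=h-1$. Thus for $h\le\sqrt q$ we obtain a non-equiangular partial DFT matrix with $\eta>1$. Taking $q$ a square and $h=\sqrt q-1$ gives $N\sim m^{3/2}$.

The second example is real, and is a variant of McFarland's construction [20].

*Example 3:* Let $t\ge2$, let $\mathbb F$ be the field with $W=2^{2t-1}$ elements, and let $T\subset\mathbb F$ be a binary subspace of dimension $t$. Every nonzero vector of $V=T\times\mathbb F$ lies in exactly one of the subspaces

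$$L_z=\{(x,zx):x\in T\}\quad(z\in\mathbb F),\qquad P=\{0\}\times\mathbb F.$$

For $z\ne0$, let $B_z\subset V^*$ be the annihilator of $L_z$. It has $W$ elements, and its character sum is $W\mathbf 1_{L_z}$.

Choose a basis $\gamma,a_1,\dots,a_{t-1},b_1,\dots,b_{t-1}$ of $P$. Let $B_0$ consist of the functionals vanishing on $\gamma$ and all $a_i$, together with those equal to $1$ on $\gamma$ and vanishing on all $b_i$. Then $|B_0|=2W$. The character sums of its two parts are supported in $P$, overlap only at $0$ and $\gamma$, and cancel at $\gamma$.

Put $\mathcal K=\bigcup_z B_z\times\{z\}\subset V^*\times\mathbb F$. For a character that is nontrivial on $V^*$, at most one $B_z$ contributes, with modulus at most $W$. Every other nontrivial character has sum $W$. Since $m=W^2+W$, this is a real matrix with $\eta>1$ and

$$N=2^{5t-2}\sim\sqrt2\,m^{5/4}.$$

It is not equiangular, because the character sum at $\gamma$ vanishes.

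Two questions remain open. First, we do not know whether the exponent $7/4$ is optimal for general $m$. Our real examples reach $3/2$ for $\eta\ge1$ and $5/4$ for $\eta>1$. Second, we have shown the threshold in Theorem 2(a) to be exact only for $m=3$ and $m=5$. A difference set with $\rho=2$ has $\eta>1$ and $N=m(m-1)/2+1$. Lowering the leading constant $1/2$ for large $m$ would therefore prove that there are only finitely many abelian difference sets with $\rho=2$, which to our knowledge is unsettled.

## 6. REFERENCES

[1] A. Kaplan, V. Pohl, and D. G. Lee, "On compressive sensing of sparse covariance matrices using deterministic sensing matrices," in *Proc. IEEE ICASSP*, 2018.

[2] R. Calderbank, S. Howard, and S. Jafarpour, "Construction of a large class of deterministic sensing matrices that satisfy a statistical isometry property," *IEEE J. Sel. Topics Signal Process.*, vol. 4, pp. 358–374, 2010.

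[3] P. Xia, S. Zhou, and G. B. Giannakis, "Achieving the Welch bound with difference sets," *IEEE Trans. Inf. Theory*, vol. 51, pp. 1900–1907, 2005.

[4] M. Fickus and D. G. Mixon, "Tables of the existence of equiangular tight frames," arXiv:1504.00253.

[5] V. I. Levenshtein, "Bounds on the maximal cardinality of a code with bounded modulus of the inner product," *Soviet Math. Dokl.*, vol. 25, pp. 526–531, 1982.

[6] A. R. Calderbank, P. J. Cameron, W. M. Kantor, and J. J. Seidel, "$\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets," *Proc. London Math. Soc.*, vol. 75, pp. 436–480, 1997.

[7] C. Godsil and A. Roy, "Equiangular lines, mutually unbiased bases, and spin models," *European J. Combin.*, vol. 30, pp. 246–262, 2009.

[8] B. G. Bodmann and J. Haas, "Achieving the orthoplex bound and constructing weighted complex projective 2-designs with Singer sets," arXiv:1509.05333.

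[9] H. B. Mann, "Difference sets in elementary abelian groups," *Illinois J. Math.*, vol. 9, pp. 212–219, 1965.

[10] K. Nyberg, "Perfect nonlinear S-boxes," in *Proc. EUROCRYPT*, 1991, pp. 378–386.

[11] P. J. Cameron, J. M. Goethals, J. J. Seidel, and E. E. Shult, "Line graphs, root systems, and elliptic geometry," *J. Algebra*, vol. 43, pp. 305–327, 1976.

[12] J. H. Conway and N. J. A. Sloane, *Sphere Packings, Lattices and Groups*, 3rd ed. Springer, 1999.

[13] S. Peluse, "An asymptotic version of the prime power conjecture for perfect difference sets," *Math. Ann.*, vol. 380, pp. 1387–1425, 2021.

[14] H. N. Ward, "Divisible codes," *Arch. Math.*, vol. 36, pp. 485–494, 1981.

[15] F. J. MacWilliams and N. J. A. Sloane, *The Theory of Error-Correcting Codes*. North-Holland, 1977.

[16] P. Delsarte, "Weights of linear codes and strongly regular normed spaces," *Discrete Math.*, vol. 3, pp. 47–64, 1972.

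[17] P. Gopalan, R. O'Donnell, R. A. Servedio, A. Shpilka, and K. Wimmer, "Testing Fourier dimensionality and sparsity," *SIAM J. Comput.*, vol. 40, pp. 1075–1100, 2011.

[18] J. E. H. Elliott and A. T. Butson, "Relative difference sets," *Illinois J. Math.*, vol. 10, pp. 517–531, 1966.

[19] A. Pott, *Finite Geometry and Character Theory*. Springer, 1995.

[20] R. L. McFarland, "A family of difference sets in non-cyclic groups," *J. Combin. Theory Ser. A*, vol. 15, pp. 1–10, 1973.
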